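# The Complexity of Complementarity Problems with One Asymmetric Jacobian Entry

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study nonlinear complementarity problems in $R^n$ whose mapping $F$ is 1-Lipschitz, not necessarily monotone, and satisfies $x^TF(x)\ge0$ on the nonnegative part of the unit sphere. If $\|F'-F'^T\|\le\varepsilon/4$, a derivative-free projection method reaches residual $\varepsilon$ in $O(\varepsilon^{-2})$ evaluations, whatever the dimension. We prove that this tolerance for asymmetry is optimal up to a constant factor. For $n\ge10$ and every $\varepsilon$ below an absolute constant, any randomized method needs $\varepsilon^{-\Omega(n)}$ evaluations in the worst case. This holds even when $F$ is a gradient plus the single term $C\varepsilon x_2e_1$, with $C$ an absolute constant, and all derivatives are available. Exhaustive search uses $\varepsilon^{-O(n)}$ evaluations. We also prove that reaching an inverse polynomial residual is PPAD-hard for linear complementarity problems whose matrix is strictly copositive and symmetric except for one entry.

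**Key words:** *symmetric complementarity problems, derivative-free methods, evaluation complexity, PPAD*

**Mathematics Subject Classification:** *90C33, 90C56, 90C60, 68Q17*

## 1 Introduction

Given a continuously differentiable mapping $F:R^n\to R^n$, the nonlinear complementarity problem asks for a point $x$ such that

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$

We call $x\ge0$ an *$\varepsilon$-solution* if

$$r_F(x):=\|\min(x,F(x))\|\le\varepsilon .$$

The minimum is taken componentwise, and norms are Euclidean or spectral. Up to absolute constants, $r_F$ is also the norm of the Fischer–Burmeister residual [18].

Classical derivative-free descent methods for (1.1), such as [8, 13], rely on monotonicity. Li [12] replaced monotonicity by symmetry of the Jacobian, following work on symmetric equations [9]. She obtained conjugate gradient type methods that approach stationarity of the Fischer–Burmeister merit function. Symmetry also gives complexity bounds without monotonicity. Examples are Ye's approximation scheme for KKT points of quadratic programs [19] and the dimension-free bound of Su, Zhang and Zhao [17] for uniformly nondegenerate symmetric equations.

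This raises the question of how far the symmetric theory extends. One might expect the cost to grow gradually with the size of the skew part of $F'$, or with its rank. We show that it does neither. We work with the following normalized class.

**Assumption A**

(1) $\|F'(x)\|\le1$ for all $x$.

(2) $x^TF(x)\ge0$ whenever $x\ge0$ and $\|x\|=1$.

(3) $\|F'(x)-F'(x)^T\|\le\eta$ for all $x$.

Condition (2) is a standard sufficient condition for solvability. Our results are as follows, where $C$ and $\varepsilon_0$ are absolute constants.

* If $\eta\le\varepsilon/4$, then $8\varepsilon^{-2}+1$ evaluations of $F$ suffice (Theorem 2.2).
* If $\eta\ge C\varepsilon$, $n\ge10$ and $\varepsilon\le\varepsilon_0$, the worst-case number of evaluations is $\varepsilon^{-\Theta(n)}$ (Theorem 4.4). The lower bound holds for randomized methods that receive all derivatives, and for mappings of the form
$$F(x)=\nabla f(x)+C\varepsilon\,x_2e_1. \tag{1.2}$$
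* For $F(x)=Mx+q$ satisfying (1) and (2), with $M$ strictly copositive and symmetric except for one entry, finding an $\varepsilon$-solution is PPAD-hard for some inverse polynomial $\varepsilon$ (Theorem 5.4).

The first statement is a simple perturbation argument, similar in spirit to results on near-potential games [5]. The other two are the contribution of this paper. At a small fixed accuracy, one constant entry added to a symmetric Jacobian raises the cost from $O(1)$ to $2^{\Theta(n)}$.

Exponential lower bounds for general fixed point problems are due to Hirsch, Papadimitriou and Vavasis [10]. Babichenko [1] treated randomized methods, and Rubinstein [16] developed a construction for the Euclidean norm. These results impose no restriction on the skew part. The closest result we know is that of Bernasconi, Castiglioni, Celli and Hollender [3]. They prove a bound $2^{n^{\Omega(1)}}$ at inverse polynomial accuracy for min-max mappings $(\nabla_xf,-\nabla_yf)$, whose skew part is a whole off-diagonal block.

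For linear problems, the symmetric box-constrained case is CLS-complete at exponentially small tolerance [7], and tractable at inverse polynomial tolerance. Low-rank perturbations of zero-sum games are PPAD-hard to solve exactly [14], but they admit an approximation scheme [11]. By Theorem 5.4, rank-one perturbations of symmetric problems admit no fully polynomial scheme unless PPAD is solvable in polynomial time.

In our construction one variable acts as a clock. At an approximate solution, the other variables lie near a critical point of a potential that depends on the clock. Each critical point carries a sign, and the asymmetric entry pushes the clock up or down according to that sign. Solutions can then occur only where the sign changes along a curve of critical points. This viewpoint goes back to Browder [4] and Cerf [6]. The key step is a half-turn that exchanges two local minima while fixing the saddles. It lets a curve of critical points travel back and forth in time exponentially often, following a path in an arbitrary graph. The encoding of vertices by two copies of a codeword is borrowed from [16].

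Section 2 gives the upper bounds. Section 3 constructs two families of planar functions, which Section 4 assembles into hard nonlinear problems. Section 5 treats linear problems.

## 2 A Derivative-Free Algorithm for Nearly Symmetric Problems

Let $B_+=\{x\ge0:\|x\|\le1\}$ and $u_+=\max(u,0)$.

**Projection Algorithm**

**Step 0** Set $x^0=0$ and $k=0$.

**Step 1** Evaluate $F(x^k)$. Stop if $r_F(x^k)\le\varepsilon$.

**Step 2** Put $p^k=(x^k-F(x^k))_+$ and $x^{k+1}=p^k/\max(1,\|p^k\|)$. Increase $k$ by one and return to Step 1.

The point $x^{k+1}$ is the projection of $x^k-F(x^k)$ onto $B_+$. The next lemma shows that the ball constraint creates no false solutions.

**Lemma 2.1.** *Let Assumption A hold, let $x\in B_+$, and let $x'$ be the projection of $x-F(x)$ onto $B_+$. Then $r_F(x)\le2\|x'-x\|$.*

*Proof.* Put $p=(x-F(x))_+$, so that $r_F(x)=\|x-p\|$. If $\|p\|\le1$, then $p=x'$. Otherwise $\|x'\|=1$, and

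$$\|p\|=x'^T(x-F(x))\le1-x'^TF(x')+\|x'-x\|\le1+\|x'-x\|.$$

Thus $\|p-x'\|\le\|x'-x\|$, and the claim follows. □

**Theorem 2.2.** *Let Assumption A hold and let $0<\varepsilon\le1$. If $\eta\le\varepsilon/4$, the Projection Algorithm stops after at most $8\varepsilon^{-2}+1$ evaluations. For arbitrary $\eta$, an $\varepsilon$-solution can be found with $(5/\varepsilon)^n$ evaluations.*

*Proof.* Define $f(x)=\int_0^1x^TF(\tau x)\,d\tau$. Then

$$\nabla f(x)-F(x)=\int_0^1\tau\,[F'(\tau x)^T-F'(\tau x)]\,x\,d\tau ,$$

which has norm at most $\eta/2$ on $B_+$. For a unit vector $e\ge0$ and $\tau\in[0,1]$ we have $e^TF(\tau e)\ge-(1-\tau)$. Hence $f\ge-1/2$ on $B_+$, while $f(0)=0$.

Let $d=x^{k+1}-x^k$. The projection inequality gives $F(x^k)^Td\le-\|d\|^2$, so

$$f(x^{k+1})-f(x^k)\le-\tfrac12\|d\|^2+\tfrac12\eta\|d\|.$$

If the algorithm has not stopped, Lemma 2.1 gives $\|d\|>\varepsilon/2\ge2\eta$. Then $f$ decreases by more than $\varepsilon^2/16$, which can happen at most $8\varepsilon^{-2}$ times.

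For arbitrary $\eta$, Brouwer's theorem and Lemma 2.1 give a solution in $B_+$. Since $r_F$ is 2-Lipschitz, it suffices to search an $\varepsilon/2$-net of $B_+$. There is such a net with at most $(5/\varepsilon)^n$ points. □

## 3 Two Families of Planar Functions

The functions in this section are fixed once and for all. They depend on neither $n$ nor $\varepsilon$. Smooth means $C^\infty$. Put

$$g(a,b)=\tfrac12(a+8)^2+\tfrac12b^2,\qquad o=(-8,0),$$

and let $\beta(r)=\exp(-r/(1-r))$ for $r<1$ and $\beta(r)=0$ for $r\ge1$. Thus $\beta(0)=1$ and $\beta'<0$ on $[0,1)$.

A *well* is a smooth function $W:R^2\to(-\infty,0]$ that vanishes for large $|a|$ and is independent of $b$ for $|b|\ge3$.

**Definition 3.1.** A *labelled family* is a smooth family $(W_\tau,H_\tau)$, $0\le\tau\le1$, of pairs of functions on $R^2$, together with a compact interval $I$ called its *strip*, such that:

(i) each $W_\tau$ is a well, $|H_\tau|\le1$, and each derivative of the family is bounded;

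(ii) both functions vanish for $a\notin I$, and the family is constant for $\tau$ near 0 and near 1;

(iii) if $a\in I$ and $\nabla(g+W_\tau)(a,b)=0$, then $H$ is identically $1$ or identically $-1$ in a neighborhood of $(\tau,a,b)$.

Choose smooth nonpositive functions $W_L,W_R,U,w$ of the variable $a$ as in the following table. Each listed derivative has exactly the listed zeros and changes sign at each of them.

| Function | Support contained in | Derivative | Zeros |
|---|---|---|---|
| $W_L$ | $(-5,-1/2)$ | $a+8+W_L'$ | $-8,-4,-1$ |
| $W_R$ | $(-1/2,2)$ | $a+8+W_R'$ | $-8,0,1$ |
| $U$ | $(-5,5)$ | $a+8+U'$ | $-8,-4,0$ |
| $w$ | $(-2,2)$ | $a+w'$ | $-1,0,1$ |

We also require that $w$ be even and that $\frac12(a+8)^2+U(a)=\frac12a^2$ on $[-3,3]$. Such functions are obtained by drawing piecewise quadratic profiles, symmetric near each prescribed critical point, and convolving with a narrow even kernel. Put $W_o(a)=-\beta(4(a+8)^2)$.

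Next choose smooth functions of $a$, with values in $[-1,1]$, as follows.

* $h_L$ is supported in $(-5,-1/2)$. It equals $-1$ near $-4$ and $1$ near $-1$.
* $h_R$ is supported in $(-1/2,2)$. It equals $1$ near $0$ and $-1$ near $1$.
* $h_o\le0$ is supported in $(-9,-7)$. It equals $-1$ near $-8$.

Then $(W_L,h_L)$, $(W_R,h_R)$ and $(W_o,h_o)$ are constant labelled families. We give them disjoint strips: the first two lie in $(-5,5)$ and the third is $[-9,-7]$.

In each of the wells $W_L$ and $W_R$, the saddle and the minimum have opposite labels. The next lemma shows that the two wells can nevertheless be created together from nothing.

**Lemma 3.2.** *There is a labelled family $\mathcal A_\tau$ with strip $[-5,5]$ such that $\mathcal A_0=(0,0)$ and $\mathcal A_1=(W_L+W_R,\,h_L+h_R)$.*

*Proof.* Let $V(a,b)=w(a)\beta(b^2)$, and let $R_\phi$ be the rotation of the plane through the angle $\phi$. We join four paths of wells and label the critical points other than $o$ along them.

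First, pass linearly from $0$ to $W_L+W_R$. Every critical point other than $o$ lies over the support of $W_L$ or of $W_R$. Label it $-1$ in the first case and $1$ in the second. At the end, the critical points lie on the axis $b=0$ at $a=-4,-1,0,1$, with labels $-1,-1,1,1$.

Second, pass linearly from $W_L+W_R$ to $U+V$. Along this path, the $b$-derivative of $g$ plus the well is $b$ times a number at least 1. So all critical points are on the axis. There the $a$-derivatives at the two ends of the path have the same sign at every point. Hence the critical points do not move, and we keep their labels.

Third, follow $U+V\circ R_\phi$ for $0\le\phi\le\pi$. The support of $V$ lies in the open disk of radius 3, on which $g+U=\frac12(a^2+b^2)$. Therefore the saddles $(-4,0)$ and $(0,0)$ stay fixed, the minima $(\pm1,0)$ make a half-turn, and no other critical point appears. Let the labels move with the points. Since $V\circ R_\pi=V$, this path ends at $U+V$. The labels at $a=-4,-1,0,1$ are now $-1,1,1,-1$.

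Fourth, reverse the second path. The final labels agree with $h_L+h_R$.

Concatenate the four paths smoothly, pausing at each endpoint. The points $(\tau,a,b)$ with label $1$ and those with label $-1$ form two disjoint compact sets. Take a smooth function $H$ with $|H|\le1$, compactly supported in $|a|<5$, that equals the label near each set and vanishes for small $\tau$. During the final pause, interpolate from it to $h_L+h_R$. □

The second family uses one copy of $W_L$ to remove the negative label at $o$.

**Lemma 3.3.** *There is a labelled family $\mathcal B_\tau=(W_\tau,H_\tau)$ with strip $[-11,9]$ such that $\mathcal B_0=(W_o+W_L,\,h_o+h_L)$, $H_1\ge0$, and $W_\tau(o)<0$ for all $\tau$.*

*Proof.* Consider the wells

$$W_o(a)+W_L(a)-D\,\beta\big((a+1)^2/100\big),\qquad D\ge0 .$$

For $D>0$, the derivative of the last term has the sign of $a+1$ on $(-11,9)$. So $(-1,0)$ is always a critical point, and every other critical point lies in $[-8,-4]\times\{0\}$. When $D$ is a sufficiently large constant, there are no others.

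Increase $D$ from 0 to this constant, pausing at both ends. Label $(-1,0)$ by $1$ and all other critical points by $-1$. At $D=0$ these labels agree with $h_o+h_L$. Extend them as in Lemma 3.2. Since no negative label remains at the end, we can take $H_1\ge0$. □

**Remark 3.4.** All these functions can be built from finitely many rational data, elementary functions and standard mollifiers. For the labels, cover the compact sets by finitely many small rational boxes. We may therefore assume that they can be evaluated to accuracy $1/k$ in time polynomial in $k$. This is used only in Section 5.

## 4 The Exponential Lower Bound

Let $\Gamma$ be a finite directed graph without loops, with all indegrees and outdegrees at most one. Suppose that the vertex $0$ has an outgoing edge and no incoming edge. An *end* is any other vertex with exactly one incident edge. We construct a problem (1.1) whose approximate solutions all identify ends of $\Gamma$. Constants in this section are absolute.

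Let $0<\rho\le1/4$. Assign to each vertex $v$ a point $E(v)\in R^m$ such that

$$E(0)=0,\qquad\|E(v)\|\le1/\rho,\qquad\|E(v)-E(v')\|\ge4\quad(v\ne v'). \tag{4.1}$$

Put $c(v)=(E(v),E(v))\in R^{2m}$. For an edge $e=(v,v')$, define a moving point $c_e(t)$, $2\le t\le4$. It goes along a segment from $c(v)$ to $(E(v),E(v'))$ during $[2,3]$, and then along a segment to $c(v')$ during $[3,4]$. We use one fixed smooth time parametrization that pauses near the integers. Then

$$\|\dot c_e\|+\|\ddot c_e\|=O(1/\rho). \tag{4.2}$$

A *site* consists of a center $c\in R^{2m}$ and a pair $(W,H)$ with its strip. The sites present at time $t\in R$ are as follows.

1. For $t<4$, the pair $(W_o,h_o)$ is placed at $c(0)=0$.
2. For $1\le t<2$ and each edge $(v,v')$, the pair $\mathcal A_{t-1}$ is placed at $c(v)$.
3. For $2\le t<4$ and each edge $e=(v,v')$, the pair $(W_L,h_L)$ is placed at $c(v)$, and $(W_R,h_R)$ is placed at $c_e(t)$.
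4. For $4\le t<5$ and each vertex $v$ with two incident edges, the pair $\mathcal A_{5-t}$ is placed at $c(v)$.
5. For $4\le t<5$ and each end $v$, the single pair left at $c(v)$ by item 3 stays there. It is multiplied by a fixed smooth factor that decreases from 1 to 0 and is constant near $t=4$ and $t=5$.
6. For $t\ge4$, the pair $\mathcal B_{\min(t-4,1)}$ is placed at $0$.

Thus each edge creates two wells at its tail and sends one of them to its head. Wells that meet cancel. The unmatched well at the vertex 0 is absorbed by $\mathcal B$.

Fix a smooth function $\gamma:R\to[0,1]$ that equals 1 on $(-\infty,1/16]$ and 0 on $[1/4,\infty)$. For $\xi=(a,b,z)\in R^{2+2m}$, define

$$\Phi(\xi,t)=g(a,b)+\sum W(a,b)\,\beta(\|z-c\|^2),\qquad h(\xi,t)=\sum H(a,b)\,\gamma(\|z-c\|^2),$$

where the sums run over the sites present at time $t$. The definitions match at integer times and are constant in $t$ near them, so $\Phi$ and $h$ are smooth.

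The *region* of a site with strip $I$ is $\{\xi:a\in I,\ \|z-c\|\le1\}$. At any time, different sites have disjoint regions. Indeed, either their strips are disjoint, or their centers differ by at least 4 in one of the two blocks. It follows that $|h|\le1$ and $\|\nabla_\xi h\|\le C_1$ for a constant $C_1$. We also have

$$h\le0\ \text{ for }t\le1,\qquad h\ge0\ \text{ for }t\ge5. \tag{4.3}$$

**Lemma 4.1.** *There is a constant $\delta\in(0,1)$ such that $\|\nabla_\xi\Phi(\xi,t)\|\le\delta$ implies one of the following:*

(i) *$\|z-c(v)\|\le1$ for an end $v$;*

(ii) *$|a+8|<1$ and $\|z\|>1/2$;*

(iii) *$h$ is identically $1$ or identically $-1$ near $(\xi,t)$.*

*Proof.* Suppose first that $\xi$ lies in no region. Then $\Phi=g$ near $\xi$, so $|a+8|\le\delta$. At all times there is a site centered at 0 whose strip contains $[-9,-7]$. Hence $\|z\|>1$, and (ii) holds.

Suppose next that $\xi$ lies in the region of a site. If the site comes from item 5, then (i) holds. Otherwise it comes from one of five fixed labelled families. With $r=\|z-c\|$,

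$$\|\nabla_\xi\Phi\|^2=\|\nabla g+\beta(r^2)\nabla W_\tau\|^2+\big(2r\,W_\tau\,\beta'(r^2)\big)^2. \tag{4.4}$$

The right side is a continuous function of $(\tau,a,b,r)$ that does not depend on $m$, $\rho$ or $\Gamma$. It is at least 9 when $|b|\ge3$, so we may restrict these four variables to a compact set.

We determine its zeros. If $r=0$, then $(a,b)$ is a critical point of $g+W_\tau$. By Definition 3.1, $H_\tau(a,b)\gamma(r^2)$ is identically $1$ or $-1$ near such a zero.

If $r>0$, then either $r=1$ or $W_\tau(a,b)=0$. In the latter case $\nabla W_\tau(a,b)=0$, because $W_\tau\le0$. In both cases $\nabla g=0$, that is, $(a,b)=o$. This is possible only for the sites in items 1 and 6. They have $c=0$ and $W_\tau(o)<0$, so $\|z\|=r=1$. Near such a zero, (ii) holds.

By compactness, (4.4) has a positive lower bound outside these neighborhoods of its zeros. Choose $\delta^2$ below this bound for all five families. □

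We now define the complementarity problem. Its variables are

$$x=(t,s,p^+,p^-)\in R\times R\times R^{2+2m}\times R^{2+2m},\qquad\xi=(p^+-p^-)/\rho .$$

So $x_1=t$, $x_2=s$, and the dimension is $4m+6$.

Fix a smooth convex function $\Lambda$ that vanishes on $(-\infty,0]$ and has $\Lambda''=1$ on $[1,\infty)$. Fix also a smooth function $\sigma$, constant near $\pm\infty$, such that $\sigma(s)=s-2$ on $[0,4]$, $|\sigma|\le3$ and $0\le\sigma'\le1$. Put

$$\zeta=\sqrt{1+\|z\|^2},\qquad Q(z)=\rho\zeta+\Lambda(\zeta-2/\rho).$$

Choose a rational constant $\theta\in(0,1]$ with $3\theta C_1\le\delta/2$, and assume that $\rho\le\delta/4$. With a constant $K$ to be fixed below, define

$$\begin{aligned}f(x)={}&\rho^2\Big[\Phi(\xi,t)+Q(z)+\theta\big(\tfrac12(s-2)^2-\sigma(s)h(\xi,t)\big)-2Kt\Big]\\&+\Lambda(t-5)+\Lambda(s-4)+(p^+)^Tp^-,\end{aligned}$$

$$F(x)=\nabla f(x)+K\rho^2x_2e_1. \tag{4.5}$$

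Let $G=\rho\,\nabla_\xi(\Phi+Q-\theta\sigma h)$. The components of $F$ are

$$\begin{aligned}F_t&=\rho^2\big[\partial_t\Phi-\theta\sigma\,\partial_th+K(s-2)\big]+\Lambda'(t-5),\\F_s&=\theta\rho^2(s-2-\sigma'h)+\Lambda'(s-4),\\F_{p^+}&=G+p^-,\qquad F_{p^-}=-G+p^+ .\end{aligned}\tag{4.6}$$

The variable $s$ reads the label $h$ through a weak symmetric coupling. It then acts on the clock $t$ through the one asymmetric entry.

**Lemma 4.2.** *If the constant $K$ is large enough, then every $x\ge0$ with $r_F(x)\le\theta\rho^2/8$ satisfies $\|z-c(v)\|\le1$ for an end $v$.*

*Proof.* If $s\ge4$, then $\min(s,F_s)\ge\theta\rho^2$, which is excluded. So $s<4$ and $F_s=\theta\rho^2(s-2-h)\le s$. It follows that

$$|s-2-h|\le1/8. \tag{4.7}$$

Consider a coordinate with $G_i\ge0$. If $p_i^+\ge G_i/2$, then $\min(p_i^+,G_i+p_i^-)\ge G_i/2$. Otherwise $\min(p_i^-,p_i^+-G_i)\le-G_i/2$. The case $G_i\le0$ is symmetric. Hence $\|G\|\le2r_F(x)$, and

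$$\|\nabla_\xi(\Phi+Q-\theta\sigma h)\|\le\rho/4. \tag{4.8}$$

If $\zeta\ge2/\rho$, then $\xi$ lies in no region. The $z$-component in (4.8) is then $\nabla Q$, whose norm is at least $\rho/\sqrt2$. This is impossible, so $\zeta<2/\rho$ and $\nabla Q=\rho z/\zeta$. Consequently

$$\|\nabla_\xi\Phi\|\le2\rho+3\theta C_1\le\delta .$$

It remains to exclude cases (ii) and (iii) of Lemma 4.1.

In case (ii), only the site of item 1 or item 6 can contribute, and $h$ vanishes near $\xi$. The $z$-component in (4.8) is

$$\big(2W(a,b)\,\beta'(\|z\|^2)+\rho/\zeta\big)\,z .$$

Since $W\beta'\ge0$ and $\|z\|>1/2$, its norm is at least $\rho/\sqrt5$. This contradicts (4.8).

In case (iii), all derivatives of $h$ vanish, so (4.8) gives $\|\nabla_z\Phi\|\le2\rho$. We claim that $|\partial_t\Phi|\le C_2$ for a constant $C_2$ independent of $K$. This is clear outside the regions of moving sites. In the region of a moving site, $\partial_t\Phi=-\dot c_e^{\,T}\nabla_z\Phi$, and the claim follows from (4.2).

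Take an integer $K\ge2C_2+2$, and apply (4.3), (4.6) and (4.7). If $h=-1$, then $t<5$ and $F_t\le-\rho^2$. If $h=1$, then $t>1$ and $F_t\ge\rho^2$. In both cases $|\min(t,F_t)|\ge\rho^2$, a contradiction. □

**Lemma 4.3.** *There is an integer constant $C_0\ge1$ such that $\|F'\|\le C_0$ on $R^{4m+6}$ and, for $x\ge0$,*

$$F(x)\ge x-d(x)\quad\text{for some vector }d(x)\text{ with }\|d(x)\|\le C_0. \tag{4.9}$$

*Moreover, near any given point, $f$ is determined by the edges incident to at most two vertices. These vertices depend only on the point and on $E$.*

*Proof.* Near any point at most one site contributes. Its $\xi$-derivatives of order at most two are bounded independently of $m$. Each differentiation in $p^\pm$ or $t$ costs a factor $O(1/\rho)$, by (4.2). The factor $\rho^2$ in $f$ compensates for two differentiations. The Hessians of $g$, $Q$ and the remaining terms are bounded as well. This gives the bound on $F'$.

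Since $\Lambda'(u)-u_+$ is bounded, we have $G=p^+-p^-+O(1)$ in norm. For $x\ge0$, formula (4.6) now yields

$$F_{p^\pm}=p^\pm+O(1),\qquad F_t=t+K\rho^2s+O(1),\qquad F_s=(1+\theta\rho^2)s+O(1),$$

which proves (4.9).

Finally, one block of the center of each site equals $E(v)$ for a vertex $v$ whose incident edges determine that site. By (4.1), each of the two blocks of $z$ is at distance less than 2 from at most one point $E(v)$. □

We can now prove the main result. In it, one evaluation at $x$ may return $f(x)$, $F(x)$ and all their derivatives.

**Theorem 4.4.** *There are constants $C,\varepsilon_0>0$ with the following property. Let $n\ge10$ and $0<\varepsilon\le\varepsilon_0$. Suppose that a randomized algorithm finds an $\varepsilon$-solution, with probability at least $1/2$, for every smooth mapping of the form (1.2) that satisfies Assumption A with $\eta=C\varepsilon$. Then it needs at least $\varepsilon^{-n/65}$ evaluations in the worst case.*

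*Proof.* Let $m=\lfloor(n-6)/4\rfloor$, so that $m\ge n/13$. Define $\rho$ by $\varepsilon=\theta\rho^2/(8C_0^2)$. For small $\varepsilon_0$ we have $\rho\le\delta/4$. Extend (4.5) to dimension $n$ by components $F_i(x)=x_i$, and put

$$\hat F(x)=C_0^{-2}F(C_0x).$$

By Lemma 4.3, $\hat F$ satisfies conditions (1) and (2) of Assumption A. It has the form (1.2) with $C=8KC_0/\theta$, and so it satisfies (3) with $\eta=C\varepsilon$. For $x\ge0$ we have $r_F(C_0x)\le C_0^2\,r_{\hat F}(x)$. By Lemma 4.2, every $\varepsilon$-solution for $\hat F$ therefore identifies an end.

Take for the points $E(v)$ a maximal set satisfying (4.1). Comparing volumes, it has $N\ge(4\rho)^{-m}$ elements, and we may assume $N\ge16$. Let $\ell=\lfloor\sqrt N/2\rfloor$. Let $\Gamma$ consist of a path $0\to v_1\to\cdots\to v_\ell$ through uniformly random distinct vertices, all other vertices being isolated.

A *vertex query* returns the edges incident to a vertex. By Lemma 4.3, each evaluation can be simulated by two vertex queries. We count the vertex identified by the output as one further query.

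Fix the random choices of the algorithm, and reveal $v_j$ for free after the $j$th query. Call that query *lucky* if it belongs to $\{v_j,\ldots,v_\ell\}$. Until a lucky query occurs, the answers are determined by the revealed vertices. The rest of the path is then uniformly distributed among the vertices that have been neither revealed nor queried. So the probability that one of the first $\ell$ queries is lucky is at most

$$\frac{\ell^2}{N-2\ell}\le\frac13 .$$

Identifying $v_\ell$ within $\ell$ queries requires a lucky query. Hence more than $(\ell-1)/2$ evaluations are needed. Since $\rho$ is a constant multiple of $\sqrt\varepsilon$, this number is at least $\varepsilon^{-m/5}\ge\varepsilon^{-n/65}$ when $\varepsilon_0$ is small enough. □

**Remark 4.5.** The hard mappings have Lipschitz continuous Jacobians, with a constant depending on $\varepsilon$. By (4.9), their residuals have bounded level sets. They thus satisfy the standing assumptions of [12] apart from the symmetry of one entry. That entry of the skew part is the same for all instances and may be disclosed to the algorithm.

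## 5 Linear Complementarity Problems

An affine mapping is determined by $n+1$ evaluations, so for linear problems the question is one of running time. We reduce from the problem that defines PPAD [15]. Its input is a pair of Boolean circuits $S,P$ on $\{0,1\}^k$. There is an edge $u\to v$ when $u\ne v$, $S(u)=v$ and $P(v)=u$. The vertex 0 has an outgoing edge and no incoming edge, and the task is to find an end.

We first make the circuits shallow by the familiar device of reversible computation [2].

**Lemma 5.1.** *Finding an end remains PPAD-hard for graphs on $\{0,1\}^m$ in which the existence and the names of the neighbors of a vertex are computed by circuits of constant depth, unbounded fan-in and size polynomial in $m$.*

*Proof.* Take a circuit of fan-in two that computes, from $u$, the strings $S(u),P(u)$ and two bits indicating which edges at $u$ exist. Let $T(u)\in\{0,1\}^l$ list its wire values in topological order, inputs first. Let $T_j(u)$ consist of the first $j$ of these bits, padded with zeros.

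Replace each edge $u\to v$ by the path

$$\begin{aligned}(0,T(u),0)&\to(1,T(u),T_1(v))\to\cdots\to(l,T(u),T(v))\\&\to(l+1,T_{l-1}(u),T(v))\to\cdots\to(2l,0,T(v))\to(0,T(v),0).\end{aligned}$$

The first entry is encoded by the position of a single 1. All other strings are isolated.

Each string on this path contains a complete list of wire values, which certifies the edge and names both endpoints. Membership is therefore a conjunction of local tests. Apart from updating the first entry, a neighbor is obtained by erasing one bit, by writing one bit determined by at most two others, or by exchanging the two lists. All this can be done in constant depth.

The new ends correspond exactly to the old ones. Adding a fixed string modulo 2 moves the source to 0. □

Apply Section 4 to this graph, with $E(v)=4v$ and a rational $\rho\le\min(\delta/4,1/(4m))$ of order $1/m$. Let $f$ and $F$ be as in (4.5), and put $X=[0,C_0+2]^{4m+6}$. Below, *polynomial* means bounded by a fixed power of $m$.

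For a box $Y$ and a mapping $T$, define the *box residual* at $u\in Y$ as $\|u-\Pi_Y(u-T(u))\|$, where $\Pi_Y$ is the projection onto $Y$. By (4.9), the box residual of $F$ on $X$ equals $r_F$.

**Lemma 5.2.** *One can construct in polynomial time a representation*

$$f(x)=\ell_0(x,y),\qquad y_j=\Psi_j(x,y)\quad(j=1,\ldots,J), \tag{5.1}$$

*in which $\ell_0$ is affine and the variables $y_j$ are arranged in a constant number of layers. Each $\Psi_j$ is a function from a fixed finite list, applied to a bounded number of affine forms in $x$ and earlier layers. The number $J$ and all coefficients are polynomial. The functions in the list are smooth and computable as in Remark 3.4, and their derivatives have polynomial growth.*

*Proof.* Include in the list multiplication and the fixed functions of Sections 3 and 4, extended smoothly where necessary. Only the sums over sites require an argument. Since the construction pauses near integer times, a smooth partition of unity in $t$ lets us treat each unit time interval separately. On one interval there are boundedly many types of sites. For each type, a specified block $z'$ of $z$ identifies the relevant vertex.

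Apply to each coordinate of $z'$ a smooth step that equals 0 below $3/2$ and 1 above $5/2$. Feed the results into the circuits of Lemma 5.1, with each gate written as a smooth step of an affine form. If no coordinate of $z'$ lies in $[3/2,5/2]$, this computes exactly the presence and the center of the only site of that type that can contribute. It therefore gives the contribution itself.

Multiply the result by $\beta(\sum_i\omega(z_i'))$, where $\omega\ge0$ is smooth, equals 1 on $[3/2,5/2]$ and vanishes outside $(1,3)$. This factor is 1 whenever the true contribution is nonzero. It is 0 whenever the rounding could fail, and the true contribution is then 0 too. The product is therefore correct everywhere. □

The next lemma replaces $f$ by a piecewise quadratic function without changing the asymmetric term.

**Lemma 5.3.** *One can construct in polynomial time a box $Y=\prod_i[0,R_i]$ with $R_i\ge1$, an inverse polynomial $\delta_1>0$, and a function*

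$$\tilde P(u)=q_0(u)-\tfrac12\sum_k(\ell_k(u))_+^2,$$

*with $q_0$ quadratic and each $\ell_k$ affine, that have the following property. If the mapping $\tilde T(u)=\nabla\tilde P(u)+K\rho^2u_2e_1$ has box residual at most $\delta_1$ at $u\in Y$, then the first $4m+6$ coordinates of $u$ form a point $x$ with $r_F(x)\le\theta\rho^2/8$. All data are rational and polynomial.*

*Proof.* Layer by layer, choose polynomial bounds $b_j$ such that $|\Psi_j|\le b_j-2$ when $x\in X$ and the earlier variables satisfy $|y_i|\le b_i$. On the resulting box, consider

$$P_\mu(x,y)=\ell_0(x,y)+\frac\mu2\|y-\Psi(x,y)\|^2 .$$

Suppose that $\nabla P_\mu+K\rho^2x_2e_1$ has box residual at most $2\delta_1<1$ at $(x,y)$. Put $\lambda=\mu(y-\Psi)$. Then

$$\partial_{y_j}P_\mu=\lambda_j+\partial_{y_j}\ell_0-\sum_i\lambda_i\,\partial_{y_j}\Psi_i, \tag{5.2}$$

and the sum involves only later layers.

We show, starting from the last layer, that $\lambda$ has a polynomial bound independent of $\mu$, provided that $\mu$ exceeds a suitable polynomial. Assume such a bound for the layers after that of $y_j$. If $y_j\ge b_j-1$, then $\lambda_j\ge\mu$, so (5.2) is at least 1. This contradicts the residual bound. The case $y_j\le-b_j+1$ is symmetric. So $y_j$ is at distance at least 1 from both endpoints, and $|\partial_{y_j}P_\mu|\le2\delta_1$. Now (5.2) bounds $\lambda_j$. Since the number of layers is constant, all the bounds are polynomial.

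It follows that $y$ is within $\mathrm{poly}(m)/\mu$ of the exact values $y(x)$ in (5.1). Let $N=\partial_y\Psi$. A fixed power of $N$ vanishes, so $(I-N)^{-1}$ has polynomial norm. Solving (5.2) for $\lambda$ gives

$$\nabla_xP_\mu=\nabla_x\ell_0+(\partial_x\Psi)^T(I-N^T)^{-1}\nabla_y\ell_0+O(\mathrm{poly}(m)\,\delta_1).$$

At $y=y(x)$, the main term is the chain rule expression for $\nabla f(x)$. Therefore

$$r_F(x)\le\mathrm{poly}(m)\,(\delta_1+1/\mu).$$

Choose polynomial $\mu$ and $1/\delta_1$ so that the right side is at most $\theta\rho^2/8$. Translate $y$ so that the box takes the form $Y$.

It remains to find $\tilde P$ with $\|\nabla\tilde P-\nabla P_\mu\|\le\delta_1$ on $Y$. Each term of $P_\mu$ is a smooth function of a bounded number of affine forms, and these forms range over a cube of polynomial size. Cut the function off outside that cube and truncate its Fourier series. Its derivatives of any fixed order are polynomially bounded, so polynomially many terms give any prescribed inverse polynomial accuracy in $C^1$. The coefficients can be computed by quadrature.

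Each Fourier term is a function of one affine form $\alpha$. Replace its derivative by a piecewise linear interpolant on a sufficiently fine grid. The term then becomes an affine function of $\alpha$ plus a linear combination of functions $(\alpha-\alpha_i)_+^2$. The identity $v_+^2=v^2-(-v)_+^2$ makes all coefficients of such functions nonpositive, at the cost of a quadratic. Absorb the coefficients into the affine forms and round to rationals. This gives $\tilde P$. □

Recall that $M$ is *strictly copositive* if $x^TMx>0$ for every nonzero $x\ge0$.

**Theorem 5.4.** *There is a constant $\kappa$ such that finding an $n^{-\kappa}$-solution of (1.1), for rational $F(x)=Mx+q$, is PPAD-hard. This holds even when $F$ satisfies conditions (1) and (2) of Assumption A, $M$ is strictly copositive, and $M_{ij}=M_{ji}$ unless $\{i,j\}=\{1,2\}$.*

*Proof.* Use the data of Lemma 5.3, and let $\bar R=(R_i)$. In the nonnegative variables $(u,w,r)$, consider the quadratic function

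$$q_0(u)+\sum_k\big(\tfrac12w_k^2-w_k\ell_k(u)\big)+\frac\nu2\|u+r-\bar R\|^2,\qquad\nu\ge1 .$$

Let the affine mapping be its gradient plus $K\rho^2u_2e_1$. Its matrix $M$ is symmetric except for one entry.

Let $B\ge1$ be a polynomial bound for $\|\tilde T\|$ on $Y$, the Lipschitz constant of $\tilde T$, $\|\nabla^2q_0\|$, and the norm of the linear part of $(\ell_k)_k$. For $x=(u,w,r)\ge0$,

$$x^TMx\ge\|w\|^2-2B\|w\|\|u\|-B\|u\|^2+\nu(\|u\|^2+\|r\|^2)\ge\tfrac12\|x\|^2, \tag{5.3}$$

provided that $\nu\ge2B^2+B+1$.

Let $(u,w,r)$ be a $\delta_2$-solution. The residual components of $w$ and $r$ give

$$\|w-(\ell(u))_+\|\le\delta_2,\qquad\|r-(\bar R-u)_+\|\le\delta_2 .$$

Put $\bar u=\min(u,\bar R)$. Substituting these estimates into the components of $u$, we obtain

$$\big\|\min\big(u,\ \tilde T(u)+\nu(u-\bar u)\big)\big\|\le\delta_3:=(1+B+\nu)\,\delta_2 . \tag{5.4}$$

Assume that $\delta_3<1$. Whenever $u_i>R_i$, the minimum in (5.4) is attained by its second argument. Hence $\nu\|u-\bar u\|\le1+B+B\|u-\bar u\|$, and

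$$\|u-\bar u\|\le2(B+1)/\nu .$$

Each coordinate of $\bar u-\Pi_Y(\bar u-\tilde T(u))$ is at most the corresponding coordinate in (5.4) in absolute value. Indeed, if $u_i\le R_i$, the upper bound can only shorten the projected step. If $u_i>R_i$, the step has length at most $(\tilde T_i(u))_+$. So the box residual of $\tilde T$ at $\bar u$ is at most

$$\delta_3+2B(B+1)/\nu .$$

Choose first $\nu$ and then $1/\delta_2$, both polynomial, so that this is at most $\delta_1$. By Lemmas 5.3 and 4.2, rounding the corresponding vector $z/4$ gives an end.

Finally, choose polynomial integers $R\ge\max(1,2\|q\|)$ and $L\ge\max(1,\|M\|)$, and replace the mapping by $x\mapsto(M(Rx)+q)/(RL)$. By (5.3), it satisfies conditions (1) and (2) of Assumption A. The required accuracy becomes $\delta_2/(RL)$. Since the dimension $n$ is at least $m$, this is at least $n^{-\kappa}$ for a constant $\kappa$. □

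If the exceptional entry is symmetric as well, Theorem 2.2 solves the same problem with $8n^{2\kappa}+1$ matrix-vector products.
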